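\documentclass[preprint]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[ruled]{algorithm2e}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumpt}{Assumption}

\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\Rb{\mathbb R}
\def\Nb{\mathbb N}
\def\Zb{\mathbb Z}
\def\Cc{\mathcal C}
\def\Rc{\mathcal R}
\def\Sc{\mathcal S}
\def\Tc{\mathcal T}
\def\Vc{\mathcal V}
\def\Xc{\mathcal X}
\def\Zc{\mathcal Z}
\def\Ikn{\mathfrak I_{k,n}}
\def\W{\mathbf W}
\def\X{\mathbf X}
\def\Z{\mathbf Z}
\def\z{\mathbf z}
\def\bu{\mathbf u}
\def\bv{\mathbf v}
\def\be{\mathbf e}
\def\bpsi{\bm\psi}
\def\bphi{\bm\phi}
\def\1{\mathbf 1}
\DeclareMathOperator{\sgn}{sign}
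\DeclareMathOperator{\KL}{KL}

\begin{document}

\begin{frontmatter}

\title{Minimax rates for sparse conditional U-statistics regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A regular conditional functional of order $k$ is the mean of a kernel $g(\X_1,\dots,\X_k)$ given $k$ covariates. Derumigny modelled a transform of it as a combination of $s$ out of $r$ known functions, and bounded the error of a two-step Lasso at a nonparametric rate. For related penalized U-statistics, the known bounds on the squared error are of order $s\log r/n$. We show that $s$ can be replaced in this term by a degree of the support, which may stay bounded as $s$ grows. A weighted Lasso achieves this under a restricted eigenvalue condition, with no smoothness assumption. For well-conditioned dictionaries, a second estimator adapts to the support and can be consistent with nearly $n^k$ non-zero coefficients. For $k=2$ and a tensor basis with $d$ functions per variable, the minimax risk for the worst bounded kernel is of order $s_1\log d/n+s\log d/n^2$, where $s_1$ is the maximal degree of the support. For larger $k$ we determine it up to a logarithmic factor. Several examples are discussed.
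\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $\W_i=(\X_i,\Z_i)$, $i=1,\dots,n$, be i.i.d. with law $P$, where $\X_i$ belongs to a measurable space $\Xc$ and $\Z_i\in\Rb^p$. Write $\z_{1:k}=(\z_1,\dots,\z_k)$ and $[k]=\{1,\dots,k\}$. A known kernel $g:\Xc^k\to\Rb$ defines the regular conditional functional
$$\theta(\z_{1:k}):=\int g\,d\PP_{\X|\Z=\z_1}\cdots d\PP_{\X|\Z=\z_k}=\EE\big[g(\X_{1:k})\,\big|\,\Z_{1:k}=\z_{1:k}\big].$$
Stute~\cite{stute} estimated it by a locally weighted U-statistic $\hat\theta$ with bandwidth $h$. Derumigny~\cite{derumigny} introduced the parametric model
\begin{equation}\label{model}
\Lambda\big(\theta(\z_{1:k})\big)=\bpsi(\z_{1:k})^\top\beta^*,\qquad \z_{1:k}\in\Zc^k .
\end{equation}
Here $\Zc\subset\Rb^p$ is compact, $\Lambda$ is an increasing link, $\bpsi=(\psi_1,\dots,\psi_r)^\top$ is a known dictionary, and the support $\Sc$ of $\beta^*$ has at most $s$ elements, with $1\le s\le r$. We set $\bpsi=0$ outside $\Zc^k$.

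The estimator of \cite{derumigny} is a Lasso fit of $\Lambda(\hat\theta)$ on a finite design. Its main finite-sample guarantee is \cite[Theorem~6]{derumigny}. Under a restricted eigenvalue condition and smoothness of order $\alpha$ of the densities, the prediction error is $O(t\sqrt s)$ and the $l_q$ error is $O(ts^{1/q})$ for $1\le q\le2$, where $t$ is proportional to the penalty level. The theorem requires $h^{k+\alpha}\lesssim t$, and its probability bound is informative only if $nh^{kp}t^2\gtrsim1$. Hence it applies only for
\begin{equation}\label{old}
t\gtrsim n^{-(k+\alpha)/(2k+2\alpha+kp)} .
\end{equation}

Two things are lost in (\ref{old}). First, smoothing can be avoided: the model holds on the whole of $\Zc^k$, so every $k$-tuple of observations in that set supplies an unbiased response. This leads to the familiar level $t\asymp\sqrt{\log r/n}$. The second loss is specific to $k\ge2$. Each coordinate of the score may have a variance of order $1/n$, but Bessel's inequality can prevent many coordinates from doing so at once. A single penalty level, set by the noisiest coordinate, takes no account of this.

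We therefore estimate a separate noise level for each coordinate. Let $\Ikn$ be the set of injections from $[k]$ to $[n]$, let $\W_\sigma=(\W_{\sigma(1)},\dots,\W_{\sigma(k)})$, and put $U_nH:=|\Ikn|^{-1}\sum_{\sigma\in\Ikn}H(\W_\sigma)$. For $L\ge\log(8nr)$, define
$$\hat f_{j,i}:=\frac n{|\Ikn|}\sum_{\sigma:\,i\in\sigma([k])}g(\X_\sigma)\psi_j(\Z_\sigma),\qquad
\hat v_j:=\frac1n\sum_{i=1}^n\hat f_{j,i}^{\,2},\qquad
\hat\lambda_j:=\sqrt{\frac{2\hat v_jL}n}.$$
With $F:=\Lambda^{-1}$ and $\Phi$ a primitive of $F$, our first estimator solves the convex program
\begin{equation}\label{estimator}
\hat\beta\in\arg\min_{\beta\in\Rb^r}\Big\{U_n\big[\Phi(\bpsi^\top\beta)-g\,\bpsi^\top\beta\big]+\sum_{j=1}^r(\hat\lambda_j+t)|\beta_j|\Big\}.
\end{equation}

Theorem~\ref{thm:lasso} gives for $\hat\beta$ the error bounds $O(t\sqrt s)$ and $O(ts^{1/q})$, at a much lower level $t$. For bounded $g$ and a restricted eigenvalue bounded below, it yields
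$$|\hat\beta-\beta^*|_2^2\lesssim\frac{D(\Sc)L}n+\frac{sL^2}{n^2}.$$
The degree $D(\Sc)$, defined in Section~\ref{sec:degrees}, can always be taken to be $O(s)$. It is $O(s^{1/k})$ or $O(1)$ in natural examples. Theorem~\ref{thm:adaptive} treats well-conditioned dictionaries with a second estimator $\check\beta$, which needs no knowledge of the support and no restriction on $s$. For $k=2$ its risk satisfies
$$\EE|\check\beta-\beta^*|_2^2\lesssim\frac{D(\Sc)L}n+\frac{sL}{n^2}.$$
Theorem~\ref{thm:lower} shows that, for tensor bases, neither term can be improved, logarithms included.

Equations such as the first-order condition of (\ref{estimator}), without a penalty, are standard in fixed dimension for functional response models~\cite{kowalski} and probabilistic index models~\cite{thas}. In high dimension, the closest results are those of Rejchel~\cite{rejchel} for pairwise losses and of Chiang, Kato and Sasaki~\cite{chiang} for exchangeable arrays. Both work with a penalty level of order $\sqrt{\log r/n}$, which gives squared errors of order $s\log r/n$. Graham, Niu and Powell~\cite{graham} showed that the dimension in the H\"older rate of dyadic regression is $p$ rather than $2p$. The gain found here has the same origin, the averaging in the H\'ajek projection, but it depends on the shape of an unknown support. Data-driven penalty weights are well established for independent data; see Belloni et al.~\cite{belloni}. Kendall's regression~\cite{kendall} specifies $\theta$ only on the diagonal and is not covered by our results.

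Section~\ref{sec:scores} defines the degrees and gives deviation bounds for the scores. Section~\ref{sec:estimators} contains the upper and lower bounds, and Section~\ref{sec:examples} some examples. The proofs are gathered in the Appendix.

\section{Theoretical properties of the scores}\label{sec:scores}

From now on, $n\ge k$ and $\log(8nr)\le L\le n$. The symbol $C_k$ denotes a constant that depends only on $k$ and may change from line to line. We write $|\cdot|_q$ for the $l_q$ norm of a vector and $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

\subsection{Degrees of a set of functions}\label{sec:degrees}

\begin{assumpt}\label{as:psi}
There is a constant $C_\psi>0$ such that $|\psi_j|\le C_\psi$ for all $j\in[r]$.
\end{assumpt}

For non-empty sets $A\subset[k]$ and $T\subset[r]$, we call \emph{degrees} any positive numbers $D_A(T)$ such that
\begin{equation}\label{degree}
\EE\big[(\bu^\top\bpsi(\Z_{1:k}))^2\,\big|\,\Z_l,\ l\in A\big]\le D_A(T)|\bu|_2^2\quad\text{a.s., for every $\bu$ supported in $T$.}
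\end{equation}
The value $C_\psi^2|T|$ is always admissible, and we always use it for $A=[k]$. We put $D_A(\emptyset):=0$ and
$$D(T):=\sum_{l=1}^kD_{\{l\}}(T),\qquad
\Omega_A:=\Big\{\omega\in\Rb_+^r:\ \sum_{j\in T}\omega_j\le D_A(T)\text{ for all }T\subset[r]\Big\}.$$

The name comes from \emph{tensor dictionaries}. Let $\phi_1,\dots,\phi_d$ be orthonormal for the Lebesgue measure on $\Zc$ and bounded by $C_\phi$. Let $\psi_j(\z_{1:k})=\prod_l\phi_{j_l}(\z_l)$ for $j\in[d]^k$, so that $r=d^k$ and $C_\psi=C_\phi^k$. An \emph{$A$-fibre} is the subset of $[d]^k$ obtained by fixing the coordinates outside $A$. Let $\Delta_A(T)$ be the largest number of points of $T$ in an $A$-fibre. For $k=2$, $T$ is a bipartite graph and $\Delta_{\{1\}}(T),\Delta_{\{2\}}(T)$ are the maximal degrees on its two sides. If $\Z$ has a density bounded by $f_{\max}$ on $\Zc$, one may take
\begin{equation}\label{tensor}
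D_A(T)=f_{\max}^{k-|A|}C_\phi^{2|A|}\Delta_A(T).
\end{equation}
Indeed, by orthonormality the left-hand side of (\ref{degree}) is at most $f_{\max}^{k-|A|}$ times the sum, over all $A$-fibres, of $\big(\sum_{j\in\text{fibre}}u_j\prod_{l\in A}\phi_{j_l}(\Z_l)\big)^2$. The Cauchy--Schwarz inequality in each fibre gives (\ref{tensor}).

\subsection{Non-asymptotic bounds in probability}

\begin{assumpt}\label{as:g}
There is a constant $B>0$ such that $\|g(\X_{1:k})\|_{2L}\le B$. We put $B_2:=\|g(\X_{1:k})\|_2$.
\end{assumpt}

This covers both cases considered in \cite{derumigny}. If $g$ is bounded, take $B=\|g\|_\infty$. Under the conditional Bernstein assumption of that paper, $\EE|g|^l\le\tilde B_g^l\,l!$ for all integers $l\ge1$, so that $B=3L\tilde B_g$ works and $B_2\le\sqrt2\tilde B_g$.

The score of (\ref{estimator}) at $\beta^*$ is $\xi:=U_n[(g-\theta)\bpsi]$. The next result is proved in \ref{proof:score}.

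\begin{prop}\label{prop:score}
Under Assumptions \ref{as:psi} and \ref{as:g}, there are deterministic numbers $\lambda_j\ge0$ with
\begin{equation}\label{budget}
\max_j\lambda_j\le kC_\psi B_2\sqrt{2L/n},\qquad\sum_{j\in T}\lambda_j^2\le2kB_2^2\,\frac{D(T)L}n\quad\text{for all }T\subset[r],
\end{equation}
such that, with probability at least $1-12re^{-L}$,
$$|\xi_j|\le\hat\lambda_j+t_0\quad\text{and}\quad\hat\lambda_j\le\lambda_j+t_0\quad\text{for all }j,\qquad\text{where }t_0:=C_kC_\psi BL/n .$$
\end{prop}

For a single coordinate this is an empirical Bernstein inequality for U-statistics, of the kind obtained in \cite{peel} from the inequality of Arcones~\cite{arcones}. What matters here is the joint constraint (\ref{budget}).

To go below the level $t_0$, we use all the terms of the Hoeffding decomposition. Take $k$ disjoint groups of $m$ observations. Let $P_m^l$ be the empirical measure of group $l$, acting on the $l$-th argument of a function. For $H=G\bpsi$, where $G$ is a real function of $k$ observations, put
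\begin{equation}\label{product}
\bar H:=P_m^1\cdots P_m^kH,\qquad\check v_j:=P_m^k\big[(P_m^1\cdots P_m^{k-1}H_j)^2\big].
\end{equation}
Sums of sets below are Minkowski sums.

\begin{prop}\label{prop:product}
Suppose that Assumption \ref{as:psi} holds and that $\|G\|_{2L}\le b$. With probability at least $1-C_kre^{-L}$, the vector $\big((\bar H_j-\EE H_j)^2\big)_{j\in[r]}$ is bounded coordinatewise by an element of
$$C_k\Big[\frac Lm\,\check v+b^2\sum_{0<|A|<k}\Big(\frac Lm\Big)^{|A|}\Omega_A+b^2\Big(\frac Lm\Big)^{k+1}\Omega_{[k]}\Big].$$
Moreover, $\EE\sum_{j\in T}\check v_j\le C_kb^2\sum_{A\ni k}D_A(T)\,m^{1-|A|}$ for every $T\subset[r]$.
\end{prop}

The proof is in \ref{proof:product}.

\section{Theoretical properties of the estimators \texorpdfstring{$\hat\beta$ and $\check\beta$}{}}\label{sec:estimators}

\subsection{Non-asymptotic bounds on \texorpdfstring{$\hat\beta$}{hat beta}}

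Let $\Zb$ be the matrix with rows $\bpsi(\Z_\sigma)^\top$, $\sigma\in\Ikn$, and let $\|\Zb\delta\|^2:=U_n[(\bpsi^\top\delta)^2]$. Its restricted eigenvalue~\cite{bickel}, in the form used in \cite{derumigny}, is
$$\kappa(s,3):=\min\big\{\|\Zb\delta\|/|\delta|_2:\ \delta\ne0,\ |\delta_{T^c}|_1\le3|\delta_T|_1\text{ for some $T$ with }|T|\le s\big\}.$$

\begin{assumpt}\label{as:link}
The link $\Lambda$ is an increasing bijection of $\Rb$, and is Lipschitz with constant $C_{\Lambda'}$.
\end{assumpt}

If $\Lambda'$ is bounded only on a known compact interval containing the range of $\theta$, we continue $\Lambda$ affinely outside that interval. This leaves Model (\ref{model}) unchanged.

\begin{thm}\label{thm:lasso}
Suppose that Model (\ref{model}) and Assumptions \ref{as:psi}--\ref{as:link} hold. Let $\kappa>0$ and
\begin{equation}\label{new}
t\ge C_kC_\psi\Bigg[B_2\sqrt{\frac Ln}\,\min\Bigg(1,\sqrt{\frac{D(\Sc)}{s\kappa^2}}\Bigg)+\frac{BL}n\Bigg].
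\end{equation}
Then, with probability at least $1-12re^{-L}-\PP\big(\kappa(s,3)<\kappa\big)$,
$$\|\Zb(\hat\beta-\beta^*)\|\le\frac{4C_{\Lambda'}t\sqrt s}\kappa\qquad\text{and}\qquad|\hat\beta-\beta^*|_q\le\frac{20C_{\Lambda'}ts^{1/q}}{\kappa^2}\quad\text{for all }1\le q\le2 .$$
\end{thm}

This theorem is proved in \ref{proof:lasso}. Condition (\ref{new}) replaces (\ref{old}). It involves no bandwidth, no smoothness and no density, and it does not depend on $p$. For bounded $g$, the level $t\asymp\sqrt{L/n}$ is always allowed, and a small degree lowers it by the factor $\sqrt{D(\Sc)/s}$, down to $L/n$.

\begin{rem}\rm
The estimator differs from that of \cite{derumigny}, and the restricted eigenvalue is that of the observed covariates rather than of a chosen design. Let $\Sigma:=\EE[\bpsi\bpsi^\top]$. By Hoeffding's inequality for U-statistics~\cite{hoeffding}, with probability at least $1-e^{-L}$ all entries of $U_n[\bpsi\bpsi^\top]-\Sigma$ are at most $C_kC_\psi^2\sqrt{L/n}$ in absolute value. On the cone, $|\delta|_1^2\le16s|\delta|_2^2$. So $\kappa(s,3)^2$ is then within $C_kC_\psi^2s\sqrt{L/n}$ of its population value. The next result needs no empirical eigenvalue condition.
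\end{rem}

\subsection{Non-asymptotic bounds on \texorpdfstring{$\check\beta$}{check beta}, for any sparsity}

\begin{assumpt}\label{as:riesz}
The range of $\theta$ on $\Zc^k$ lies in a compact interval $\Tc\subset[-B,B]$, on which the difference quotients of $\Lambda$ are at least $c_{\Lambda'}\in(0,C_{\Lambda'}]$. The eigenvalues of $\Sigma$ lie in $[\mu_-,\mu_+]$, with $\mu_->0$. The interval $\Tc$, these constants and the degrees are known.
\end{assumpt}

For a tensor dictionary, the condition on $\Sigma$ holds whatever $r$ if the density of $\Z$ is bounded above and below on $\Zc$, as is assumed in \cite{derumigny}. Put
$$\eta:=\frac{c_{\Lambda'}}{\mu_+},\qquad\rho:=\frac{c_{\Lambda'}\mu_-}{C_{\Lambda'}\mu_+},\qquad J:=\lceil\rho^{-2}\log n\rceil,\qquad\Cc:=\{\beta:\ \bpsi^\top\beta\in\Lambda(\Tc)\text{ on }\Zc^k\}.$$
The set $\Cc$ is closed and convex, and it contains $\beta^*$. Define also
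$$\tau_a:=(L/n)^a\ \text{ for }1\le a<k,\qquad\tau_k:=L/n^k,\qquad R_n(T):=\sum_{A\neq\emptyset}\tau_{|A|}D_A(T).$$

Algorithm~\ref{algo} is an iterative thresholding scheme~\cite{daubechies} with fresh observations at each step, as in \cite{balakrishnan}. Proposition~\ref{prop:product} only tells us that suitable thresholds exist in a known polytope. We select them by a linear program, which removes as much energy as this polytope allows.

\begin{algorithm}[htb]
\caption{Computation of $\check\beta$, with a tuning parameter $\gamma>0$}\label{algo}
Start from a fixed point $\beta\in\Cc$\;
\For{$\ell=J,J-1,\dots,1$}{
Take $k$ groups of $m_\ell:=\lfloor n/(2k\ell^2)\rfloor$ observations not used before\;
Compute $\bar H$ and $\check v$ by (\ref{product}) for $H=(g-F(\bpsi^\top\beta))\bpsi$, and put $y:=\beta+\eta\bar H$\;
Find $\hat\omega$ minimizing $\sum_j(y_j^2-\omega_j)_+$ over $\Omega:=\gamma\ell^{2k+2}\big[(L/n)\check v+B^2\sum_{A\ne\emptyset}\tau_{|A|}\Omega_A\big]$\;
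Put $\tilde y_j:=\sgn(y_j)(y_j^2-\hat\omega_j)_+^{1/2}$ and replace $\beta$ by the Euclidean projection of $\tilde y$ on $\Cc$\;
}
\KwOut{$\check\beta:=\beta$.}
\end{algorithm}

The algorithm uses at most $n\pi^2/12<n$ observations. With the degrees (\ref{tensor}), a vector $\omega\ge0$ belongs to $\Omega_A$ if and only if the sum of its maxima over the $A$-fibres is at most $f_{\max}^{k-|A|}C_\phi^{2|A|}$. The linear program then has only $O(2^kr)$ variables and constraints.

\begin{thm}\label{thm:adaptive}
Suppose that Model (\ref{model}) and Assumptions \ref{as:psi}--\ref{as:riesz} hold, that $n\ge\max(L^k,2kJ^2)$, and that $\gamma\ge C_k\eta^2/\rho$. Then
$$\EE|\check\beta-\beta^*|_2^2\le C\min_{T\subset[r]}\Big\{|\beta^*_{T^c}|_2^2+\gamma B^2R_n(T)\Big\}+\frac{CB^2}n,$$
where $C$ depends only on $k,c_{\Lambda'},C_{\Lambda'},\mu_-,\mu_+$. In particular, for fixed $\gamma$ and $B$,
$$\EE|\check\beta-\beta^*|_2^2\lesssim\frac1n+\sum_{0<|A|<k}D_A(\Sc)\Big(\frac Ln\Big)^{|A|}+\frac{C_\psi^2\,sL}{n^k}.$$
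\end{thm}

The proof is in \ref{proof:adaptive}. The tuning depends neither on $s$ nor on $\Sc$. Once the degrees of order less than $k$ are given, the sparsity enters only through $s/n^k$.

\subsection{Minimax lower bounds}\label{sec:lower}

In this part, $\Lambda$ is the identity and $\Z$ is uniform on $\Zc=[0,1]^p$. The dictionary is a tensor one with $d\ge2$ and $\phi_1=1$, and each $\phi_j$ is Lipschitz with constant $C_\phi d$. Trigonometric bases qualify.

Fix integers $1=s_0\le s_1\le\dots\le s_k=s$ with $s_a\le ds_{a-1}$; the fibre counts of any non-empty set obey the analogous inequalities. Let
$$\Rc(g):=\inf_{\tilde\beta}\sup_P\EE|\tilde\beta-\beta^*|_2^2 .$$
The infimum is over all estimators based on $\W_1,\dots,\W_n$. The supremum is over all laws that satisfy Model (\ref{model}) with $\Delta_A(\Sc)\le s_{|A|}$ for every $A$. Put $d_a:=\max_{1\le b\le a}\lceil s_b/s_{b-1}\rceil\le d$.

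\begin{thm}\label{thm:lower}
Assume that $\log d\le n$.
\begin{enumerate}[(i)]
\item There are a space $\Xc$ and a kernel $g_0:\Xc^k\to\{-1,1\}$, depending only on $k$, and a constant $c=c(k,p,C_\phi)>0$, such that
$$\Rc(g_0)\ge c\min\Big\{\frac1{\log d},\ \sum_{a=1}^k\frac{s_a\log(ed/d_a)}{n^a}\Big\}.$$
\item Let $g$ be any bounded kernel for which $Q\mapsto\int g\,dQ^{\otimes k}$ is not constant on probability measures. There is $c=c(g,k,p,C_\phi)>0$ such that, if $s_1\ge2$ and $s_a\ge s_1^a$ for all $a$,
$$\Rc(g)\ge c\min\Big\{\frac1{\log d},\ \frac{s_1\log(ed/s_1)}n\Big\}.$$
\end{enumerate}
\end{thm}

This theorem is proved in \ref{proof:lower}. The difficulty in (i) is that the statistician sees the $\X_i$ themselves and knows $g$. The kernel $g_0$ is built so that this reveals no more than the values $g_0(\X_\sigma)$.

Combining (i) with Theorem~\ref{thm:adaptive}, applied with $L=\log(8nd^k)$ and $T=\Sc$, gives the following.

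\begin{cor}\label{cor}
Fix $\epsilon\in(0,1)$. Suppose that $n^\epsilon\le d\le n^{1/\epsilon}$, that $s_a\le d^{1-\epsilon}s_{a-1}$ for all $a$, and that
$$r_n:=\log d\,\sum_{a=1}^k\frac{s_a}{n^a}\le\frac1{\log d}.$$
Then, for $n$ large enough and with constants depending only on $k,p,C_\phi,\epsilon$,
$$\Rc(g_0)\ge c\,r_n\qquad\text{and}\qquad\Rc(g)\le C\Big[r_n+\sum_{1<a<k}s_a\Big(\frac{\log d}n\Big)^a\Big]\quad\text{whenever }\|g\|_\infty\le1 .$$
\end{cor}

Thus $r_n$ is the exact worst-case rate for $k\le2$. It is also exact for $k\ge3$ when $s_{k-1}\le s_1n/\log d$. In the remaining cases the two bounds differ by a factor of order at most $(\log d)^{k-2}$, and we do not know which is sharp. The usual rate $s\log d/n$ corresponds to $s_1=s$, where the whole support may lie in one line of $[d]^k$.

\section{Applications and examples}\label{sec:examples}

In these examples $g$ is bounded, $L\asymp\log(nr)$, and $\Z$ takes its values in $\Zc=[0,1]^p$, with a density between $f_{\min}>0$ and $f_{\max}$. The link and the sample size satisfy the conditions of Theorem~\ref{thm:adaptive}.

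Suppose first that $k=2$ and that $\theta(\z_1,\z_2)$ is a periodic function of $\z_1-\z_2$. This happens for Gini's mean difference on the circle, when $X=Z+\varepsilon$ modulo $1$ with an independent noise $\varepsilon$ of unknown law. Take $\psi_j(\z_1,\z_2)=\phi_j(\z_1-\z_2)$, where the $\phi_j$ form the real trigonometric basis. For fixed $\z_1$ these functions are orthonormal in $\z_2$, and conversely. So $D(T)=2f_{\max}$ is admissible for every non-empty $T$, and the eigenvalues of $\Sigma$ lie in $[f_{\min},f_{\max}]$. The risk of $\check\beta$ is $O(L/n+sL/n^2)$. With $s=n$ active coefficients it is still $O(L/n)$, whereas the bound $s\log r/n$ does not even give consistency.

Next, let $k$ be arbitrary and let $\Lambda$ be the identity. Suppose that $\PP_{\X|\Z=\z}$ is a mixture of unknown laws, whose weights are linear combinations of $s_1$ unknown functions among $\phi_1,\dots,\phi_d$. By multilinearity, Model (\ref{model}) holds for the tensor dictionary and for every kernel, with $s=s_1^k$ and $\Delta_A(\Sc)\le s_1^{|A|}$. If $s_1L\le n$, the risk of $\check\beta$ is $O(s^{1/k}L/n)$. This covers conditional covariances of bounded variables ($k=2$) and Hoeffding's dependence measure ($k=5$). The lower bound of Theorem~\ref{thm:lower}(ii) is obtained on such mixtures.

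Finally, take Stute's kernel $g(x_1,x_2)=\1\{x_1\le x_2\}$, with $X|\Z=\z\sim\mathcal N(\mu(\z),1)$ and the probit link. Then $\Lambda(\theta(\z_1,\z_2))=(\mu(\z_2)-\mu(\z_1))/\sqrt2$. If $\phi_1=1$ and $\mu$ is a combination of the $\phi_j$, the support lies in one row and one column of $[d]^2$, so the degree is of order $s$. We obtain $O(sL/n)$. In this case the only gain over (\ref{old}) is the passage to the parametric rate.

\begin{thebibliography}{99}
\small
\bibitem{arcones} M.~A. Arcones. A Bernstein-type inequality for U-statistics and U-processes. \emph{Statist. Probab. Lett.}, 22, 1995.
\bibitem{balakrishnan} S. Balakrishnan, M.~J. Wainwright and B. Yu. Statistical guarantees for the EM algorithm: from population to sample-based analysis. \emph{Ann. Statist.}, 45, 2017.
\bibitem{belloni} A. Belloni, D. Chen, V. Chernozhukov and C. Hansen. Sparse models and methods for optimal instruments with an application to eminent domain. \emph{Econometrica}, 80, 2012.
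\bibitem{bickel} P.~J. Bickel, Y. Ritov and A.~B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.}, 37, 2009.
\bibitem{chiang} H.~D. Chiang, K. Kato and Y. Sasaki. Inference for high-dimensional exchangeable arrays. arXiv:2009.05150.
\bibitem{daubechies} I. Daubechies, M. Defrise and C. De Mol. An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. \emph{Comm. Pure Appl. Math.}, 57, 2004.
\bibitem{delapena} V.~H. de la Pe\~na and E. Gin\'e. \emph{Decoupling: From Dependence to Independence}. Springer, 1999.
\bibitem{derumigny} A. Derumigny. Estimation of a regular conditional functional by conditional U-statistics regression. arXiv:1903.10914, 2019.
\bibitem{kendall} A. Derumigny and J.-D. Fermanian. About Kendall's regression. arXiv:1802.07613.
\bibitem{gerchinovitz} S. Gerchinovitz, P. M\'enard and G. Stoltz. Fano's inequality for random variables. \emph{Statist. Sci.}, 35, 2020.
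\bibitem{graham} B.~S. Graham, F. Niu and J.~L. Powell. Minimax risk and uniform convergence rates for nonparametric dyadic regression. arXiv:2012.08444.
\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.
\bibitem{karnin} E.~D. Karnin, J.~W. Greene and M.~E. Hellman. On secret sharing systems. \emph{IEEE Trans. Inform. Theory}, 29, 1983.
\bibitem{kowalski} J. Kowalski and X.~M. Tu. \emph{Modern Applied U-Statistics}. Wiley, 2008.
\bibitem{oliveira} R.~I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields}, 166, 2016.
\bibitem{peel} T. Peel, S. Anthoine and L. Ralaivola. Empirical Bernstein inequalities for U-statistics. \emph{Advances in Neural Information Processing Systems}, 23, 2010.
\bibitem{rejchel} W. Rejchel. Oracle inequalities for ranking and U-processes with Lasso penalty. arXiv:1512.05698.
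\bibitem{stute} W. Stute. Conditional U-statistics. \emph{Ann. Probab.}, 19, 1991.
\bibitem{thas} O. Thas, J. De Neve, L. Clement and J.-P. Ottoy. Probabilistic index models. \emph{J. R. Stat. Soc. Ser. B}, 74, 2012.
\end{thebibliography}

\appendix

\section{Notations}

We write $\be_j$ for the $j$-th coordinate vector and $\W_A=(\W_l)_{l\in A}$. All minimizers are chosen measurably. For a function $H$ of $k$ observations, $H^A$ is the function of the arguments in $A$ obtained by integrating the others against $P$. With $\Pi_A:=\prod_{l\in A}(P_m^l-P)$, expanding $\prod_l\big(P+(P_m^l-P)\big)$ gives the Hoeffding decomposition
\begin{equation}\label{hoeffding}
P_m^1\cdots P_m^kH-\EE H=\sum_{A\ne\emptyset}\Pi_AH^A .
\end{equation}
We use the norm $N_A(\bu):=\max_{T\ne\emptyset}|\bu_T|_2/\sqrt{D_A(T)}$. It is non-decreasing in each $|u_j|$, and $(u_j^2)_j\in N_A(\bu)^2\,\Omega_A$. Markov's inequality is used in the form $\PP(|Y|>e\|Y\|_q)\le e^{-q}$.

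\section{Finite distance proofs for the scores}

We start with three lemmas. The first is the Bessel inequality mentioned in the introduction.

\begin{lemma}\label{lem:bessel}
If $H=G\bpsi$ with $G$ square integrable, then a.s. $|H^A_T(\W_A)|_2^2\le D_A(T)\,\EE[G^2|\W_A]$.
\end{lemma}

\begin{proof}
Let $\bu$ be a unit vector supported in $T$. The Cauchy--Schwarz inequality gives
$$(\bu^\top H^A)^2\le\EE[G^2|\W_A]\,\EE[(\bu^\top\bpsi)^2|\W_A].$$
By independence of the observations, the last factor is the left-hand side of (\ref{degree}). Take the supremum over a countable dense set of such $\bu$.
\end{proof}

The second lemma uses the classical symmetrization of degenerate U-statistics; see \cite{delapena,chiang}.

\begin{lemma}\label{lem:moment}
Let $A'\subset A\subset[k]$ with $A\neq\emptyset$, let $a=|A'|$ and $q\ge2$. Fill the arguments in $A\setminus A'$ with i.i.d. observations independent of the groups in $A'$.
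\begin{enumerate}[(a)]
\item For every real function $f$ of $\W_A$, $\ \|\Pi_{A'}f\|_q\le(4q/m)^{a/2}\|f\|_q$.
\item If $H=G\bpsi$ and $q\ge\log r$, then $\|N_A(\Pi_{A'}H^A)\|_q\le e\,(4q/m)^{a/2}\|G\|_q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f$ be vector-valued. For $i\in[m]^{A'}$, let $f(i)$ be its value when argument $l\in A'$ is observation $i_l$ of group $l$. Symmetrizing one group at a time gives, for any norm $N$,
$$\|N(\Pi_{A'}f)\|_q\le2^a\|N(\zeta)\|_q,\qquad\zeta:=m^{-a}\sum_i\Big(\prod_{l\in A'}\varepsilon^l_{i_l}\Big)f(i),$$
where the $\varepsilon^l_i$ are independent uniform signs. Put $\varsigma_j^2:=m^{-2a}\sum_if_j(i)^2$. Apply Khintchine's inequality $\|\sum\varepsilon_ic_i\|_q\le\sqrt q\,|c|_2$ and Minkowski's inequality, once for each group. This gives $\EE_\varepsilon|\zeta_j|^q\le q^{aq/2}\varsigma_j^q$. Since $\|\varsigma_j^2\|_{q/2}\le m^{-a}\|f_j\|_q^2$, (a) follows.

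For (b), take $f=H^A$. By monotonicity, $N_A(\zeta)\le N_A(\varsigma)\max_j|\zeta_j|/\varsigma_j$, with $0/0=0$. Moreover,
$$\EE_\varepsilon\max_j(|\zeta_j|/\varsigma_j)^q\le rq^{aq/2}\le e^qq^{aq/2}.$$
Finally $N_A(\varsigma)^2\le m^{-2a}\sum_iN_A(f(i))^2$. By Lemma~\ref{lem:bessel} and Jensen's inequality, each $N_A(f(i))^2$ has $L^{q/2}$ norm at most $\|G\|_q^2$. Hence $\|N_A(\varsigma)\|_q\le m^{-a/2}\|G\|_q$.
\end{proof}

\begin{lemma}\label{lem:bernstein}
Let $Y_1,\dots,Y_m$ be i.i.d. with $m\le n$ and $\|Y_1\|_{2L}\le b$. Put $v=\EE Y_1^2$ and $\bar v=m^{-1}\sum_iY_i^2$. With probability at least $1-5e^{-L}$, for an absolute constant $C$,
$$\Big|\frac1m\sum_iY_i-\EE Y_1\Big|\le\sqrt{\frac{2vL}m}+\frac{CbL}m,\qquad|\sqrt{\bar v}-\sqrt v|\le Cb\sqrt{\frac Lm}.$$
\end{lemma}

\begin{proof}
Let $Y_i'=Y_i\1\{|Y_i|\le eb\}$. We have $Y_i'=Y_i$ for all $i$ outside an event of probability at most $me^{-2L}\le e^{-L}$. For $l=1,2$,
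$$\EE|Y_1|^l\1\{|Y_1|>eb\}\le(eb)^le^{-2L}\le(eb)^l/m .$$
Apply Bernstein's inequality to the $Y_i'$, whose variance is at most $v$, and to the $Y_i'^2$, whose variance is at most $e^2b^2v$. Outside a further event of probability $4e^{-L}$, we get the first claim and $|\bar v-v|\le C(x\sqrt v+x^2)$, where $x=b\sqrt{L/m}$. To conclude, bound $|\sqrt{\bar v}-\sqrt v|$ by $|\bar v-v|/\sqrt v$ if $\sqrt v>x$, and by $|\bar v-v|^{1/2}$ otherwise.
\end{proof}

\subsection{Proof of Proposition \ref{prop:score}}\label{proof:score}

Let $H=g\bpsi$, $f_j=\sum_lH_j^{\{l\}}$, $v_j=\EE f_j(\W_1)^2$ and $\lambda_j=\sqrt{2v_jL/n}$. Then $\sqrt{v_j}\le kC_\psi B_2$ and $\|f_j\|_{2L}\le kC_\psi B$. By Lemma~\ref{lem:bessel},
$$\sum_{j\in T}v_j\le k\sum_l\EE|H_T^{\{l\}}|_2^2\le kB_2^2D(T).$$
This proves (\ref{budget}).

Put $m=\lfloor n/k\rfloor\ge n/(2k)$. Apply (\ref{hoeffding}) to the centred kernel $(g-\theta)\psi_j$, and average over the $n!$ orderings of the sample. This gives
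$$\xi_j=\frac1n\sum_{i=1}^n\big(f_j(\W_i)-\EE[f_j(\W_i)|\Z_i]\big)+\xi_j',$$
where $\xi_j'$ is the average of the terms with $|A|\ge2$. Since $L\le n$, Lemma~\ref{lem:moment}(a) gives $\|\xi'_j\|_{2L}\le C_kC_\psi BL/n$. The summands of the linear part are centred, with variance at most $v_j$. By Lemma~\ref{lem:bernstein} and Markov's inequality, with probability at least $1-6e^{-L}$,
\begin{equation}\label{s1}
|\xi_j|\le\lambda_j+C_kC_\psi BL/n .
\end{equation}

Next, $\hat f_{j,i}$ is the sum over $l$ of the averages of $H_j(\W_\sigma)$ over $\{\sigma:\sigma(l)=i\}$. Each of these is the mean, over the orderings of the other $n-1$ observations, of
$$\Big(\prod_{l'\ne l}P_m^{l'}H_j\Big)(\W_i)=H_j^{\{l\}}(\W_i)+\sum_{A\supsetneq\{l\}}\big(\Pi_{A\setminus\{l\}}H_j^A\big)(\W_i).$$
Lemma~\ref{lem:moment}(a) thus gives $\|\hat f_{j,i}-f_j(\W_i)\|_{2L}\le C_kC_\psi B\sqrt{L/n}$. By the triangle and Minkowski inequalities, the same bound holds for the $L^{2L}$ norm of $\sqrt{\hat v_j}-\big(n^{-1}\sum_if_j(\W_i)^2\big)^{1/2}$. Lemma~\ref{lem:bernstein} and Markov's inequality then show that, with probability at least $1-6e^{-L}$,
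\begin{equation}\label{s2}
|\hat\lambda_j-\lambda_j|\le C_kC_\psi BL/n .
\end{equation}
A union bound over $j$ in (\ref{s1}) and (\ref{s2}) ends the proof.\qed

\subsection{Proof of Proposition \ref{prop:product}}\label{proof:product}

The sets $\Omega_A$ are convex and contain $0$, so it is enough to treat each term of (\ref{hoeffding}) separately. For $A\ne[k]$, use Lemma~\ref{lem:moment}(b) with $q=2L$. With probability at least $1-e^{-2L}$, the squared coordinates of $\Pi_AH^A$ form an element of $C_kb^2(L/m)^{|A|}\Omega_A$.

It remains to treat $A=[k]$. For $A\ni k$, let $f^A:=\Pi_{A\setminus\{k\}}H^A$. This is a function of the last argument, and it depends only on the first $k-1$ groups. We have
$$P_m^1\cdots P_m^{k-1}H=\sum_{A\ni k}f^A,\qquad\Pi_{[k]}H=(P_m^k-P)f^{[k]} .$$
By Lemma~\ref{lem:moment}(a) and Markov's inequality, with probability at least $1-e^{-2L}$ the $L^{2L}(P)$ norm of $f_j^{[k]}$ is at most $C_kC_\psi b(L/m)^{(k-1)/2}$. Apply both parts of Lemma~\ref{lem:bernstein} conditionally on the first $k-1$ groups. With probability at least $1-6re^{-L}$, for all $j$,
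\begin{align*}
(\Pi_{[k]}H_j)^2&\le\frac{4L}mP_m^k\big[(f_j^{[k]})^2\big]+C_kC_\psi^2b^2\Big(\frac Lm\Big)^{k+1}\\
&\le\frac{C_kL}m\Big(\check v_j+\sum_{A\ni k,\ A\ne[k]}P_m^k\big[(f_j^A)^2\big]\Big)+C_kC_\psi^2b^2\Big(\frac Lm\Big)^{k+1}.
\end{align*}
The constant vector with entries $C_\psi^2$ belongs to $\Omega_{[k]}$. The vector $\big(P_m^k[(f_j^A)^2]\big)_j$ belongs to $P_m^k[N_A(f^A)^2]\,\Omega_A$. By Lemma~\ref{lem:moment}(b) and Minkowski's inequality,
$$\big\|P_m^k[N_A(f^A)^2]\big\|_L\le C_kb^2(L/m)^{|A|-1}.$$
Markov's inequality completes the proof of the first claim.

For the second claim, use Lemma~\ref{lem:moment}(a) with $q=2$, and then Lemma~\ref{lem:bessel}:
$$\EE\sum_{j\in T}\check v_j\le C_k\sum_{A\ni k}m^{1-|A|}\,\EE|H_T^A|_2^2\le C_kb^2\sum_{A\ni k}m^{1-|A|}D_A(T).$$
\qed

\section{Finite distance proofs for \texorpdfstring{$\hat\beta$ and $\check\beta$}{the estimators}}

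\subsection{Proof of Theorem \ref{thm:lasso}}\label{proof:lasso}

A minimizer in (\ref{estimator}) exists, because $t>0$ and $x\mapsto\Phi(x)-cx$ is bounded below for every $c$. We work on the event of Proposition~\ref{prop:score}, intersected with $\{\kappa(s,3)\ge\kappa\}$. There $\kappa\le C_\psi$, so $c_\kappa:=\kappa/(6C_\psi)\le1$. Put $\delta=\hat\beta-\beta^*$ and
$$M:=\max\big(|\delta_\Sc|_1,\ c_\kappa\sqrt s\,|\delta|_2\big)\le\sqrt s\,|\delta|_2 .$$
By (\ref{budget}) and (\ref{new}), we have $t_0\le t/5$, and either $\max_j\lambda_j\le2t/5$ or $|\lambda_\Sc|_2\le(2t/5)c_\kappa\sqrt s$. In both cases $\sum_{j\in\Sc}\lambda_j|\delta_j|\le2tM/5$.

The difference quotients of $F$ are at least $1/C_{\Lambda'}$, and $F(\bpsi^\top\beta^*)\bpsi=\theta\bpsi$. The optimality condition for (\ref{estimator}) therefore gives
\begin{align*}
\frac{\|\Zb\delta\|^2}{C_{\Lambda'}}
&\le U_n\big[(F(\bpsi^\top\hat\beta)-F(\bpsi^\top\beta^*))\,\bpsi^\top\delta\big]
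\le\xi^\top\delta+\sum_j(\hat\lambda_j+t)(|\beta_j^*|-|\hat\beta_j|)\\
&\le\sum_{j\in\Sc}(2\lambda_j+3t_0+t)|\delta_j|-(t-t_0)|\delta_{\Sc^c}|_1
\le\frac{4t}5\big(3M-|\delta_{\Sc^c}|_1\big).
\end{align*}
In particular, $|\delta_{\Sc^c}|_1\le3M$ and $|\delta|_1\le4M$.

We claim that $\|\Zb\delta\|^2\ge\kappa^2|\delta|_2^2/2$. If $M=|\delta_\Sc|_1$, this follows from the definition of $\kappa(s,3)$. Otherwise $|\delta|_1\le4c_\kappa\sqrt s|\delta|_2$, and we use Maurey's sampling argument, as in \cite{oliveira}. Let $\bar\delta$ be the average of $s$ independent vectors, each equal to $|\delta|_1\sgn(\delta_j)\be_j$ with probability $|\delta_j|/|\delta|_1$. It has mean $\delta$ and at most $s$ non-zero coordinates. Taking expectations over this sampling only,
$$\kappa^2|\delta|_2^2\le\kappa^2\EE|\bar\delta|_2^2\le\EE\|\Zb\bar\delta\|^2\le\|\Zb\delta\|^2+\frac{C_\psi^2|\delta|_1^2}s\le\|\Zb\delta\|^2+\frac49\kappa^2|\delta|_2^2 .$$
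This proves the claim. Altogether,
$$\frac{\kappa^2}2|\delta|_2^2\le\|\Zb\delta\|^2\le\frac{12}5C_{\Lambda'}t\sqrt s\,|\delta|_2 .$$
Hence $\|\Zb\delta\|\le4C_{\Lambda'}t\sqrt s/\kappa$, $|\delta|_2\le5C_{\Lambda'}t\sqrt s/\kappa^2$ and $|\delta|_1\le20C_{\Lambda'}ts/\kappa^2$. The inequality $|\delta|_q\le|\delta|_1^{2/q-1}|\delta|_2^{2-2/q}$ ends the proof.\qed

\subsection{Proof of Theorem \ref{thm:adaptive}}\label{proof:adaptive}

The following deterministic lemma analyses the linear program.

\begin{lemma}\label{lem:lp}
Let $\Omega\subset\Rb_+^r$ be compact, $\pi(T):=\max_{\omega\in\Omega}\sum_{j\in T}\omega_j$ and $0<\rho\le1$. Let $y=\beta^*+\chi+\zeta$, and suppose that some $\omega^*\in\Omega$ satisfies $4\zeta_j^2/\rho\le\omega_j^*$ for all $j$. Define $\hat\omega$ and $\tilde y$ as in Algorithm~\ref{algo}. Then, for every $T\subset[r]$,
$$|\tilde y-\beta^*|_2^2\le(1+\rho)^2|\chi|_2^2+\frac{10}\rho\big(|\beta^*_{T^c}|_2^2+\pi(T)\big).$$
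\end{lemma}

\begin{proof}
We use repeatedly $(x+x')^2\le(1+\rho)x^2+(2/\rho)x'^2$. By optimality of $\hat\omega$,
$$|\tilde y_{T^c}|_2^2\le\sum_j(y_j^2-\omega_j^*)_+-\sum_{j\in T}(y_j^2-\hat\omega_j)_+\le\sum_{j\notin T}(y_j^2-\omega_j^*)_++\pi(T).$$
Also $y_j^2\le(1+\rho)\chi_j^2+(4/\rho)\beta_j^{*2}+\omega_j^*$. Therefore
$$|(\tilde y-\beta^*)_{T^c}|_2^2\le(1+\rho)|\tilde y_{T^c}|_2^2+\frac2\rho|\beta^*_{T^c}|_2^2\le(1+\rho)^2|\chi_{T^c}|_2^2+\frac{10}\rho|\beta^*_{T^c}|_2^2+2\pi(T).$$
On $T$ we use $|\tilde y_j-y_j|\le\sqrt{\hat\omega_j}$, which gives
$$|(\tilde y-\beta^*)_T|_2^2\le(1+\rho)|\chi_T|_2^2+\frac4\rho\sum_{j\in T}(\zeta_j^2+\hat\omega_j)\le(1+\rho)|\chi_T|_2^2+\Big(1+\frac4\rho\Big)\pi(T).$$
Add the last two displays.
\end{proof}

Consider step $\ell$ of the algorithm, conditionally on the earlier steps. The current point $\beta\in\Cc$ is then fixed. We have $H=G\bpsi$ with $G=(g-F(\bpsi^\top\beta))\1_{\Zc^k}$, and $\|G\|_{2L}\le2B$.

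By Model (\ref{model}), $\EE H=-\Gamma(\beta-\beta^*)$, where $\Gamma=\EE[\varpi\,\bpsi\bpsi^\top]$ and $\varpi\in[1/C_{\Lambda'},1/c_{\Lambda'}]$ is a difference quotient of $F$. The eigenvalues of $\eta\Gamma$ lie in $[\rho,1]$. Hence $y=\beta^*+\chi+\zeta$, with
$$\chi=(I-\eta\Gamma)(\beta-\beta^*),\qquad|\chi|_2\le(1-\rho)|\beta-\beta^*|_2,\qquad\zeta=\eta(\bar H-\EE H).$$

The conditions on $n$ give $m_\ell\ge n/(4k\ell^2)$ and $(L/n)^{k+1}\le\tau_k$. Since $\gamma\ge C_k\eta^2/\rho$ and $re^{-L}\le1/n$, Proposition~\ref{prop:product} shows that the hypothesis of Lemma~\ref{lem:lp} holds with probability at least $1-C_k/n$. Since $L/n^a\le\tau_a$ for all $a$, its second claim gives, for a fixed $T$,
$$\EE\,\pi(T)\le C_k\gamma\ell^{4k}B^2R_n(T).$$

Projecting on $\Cc$ does not increase the distance to $\beta^*$. On the exceptional event we use the diameter of $\Cc$: for $\beta,\beta'\in\Cc$,
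$$\mu_-|\beta-\beta'|_2^2\le\EE\big(\bpsi^\top(\beta-\beta')\big)^2\le4B^2C_{\Lambda'}^2 .$$
Let $x_\ell$ be the mean squared error after step $\ell$, and $x_{J+1}\le CB^2$ the initial one. As $(1+\rho)^2(1-\rho)^2\le1-\rho^2$, we obtain
$$x_\ell\le(1-\rho^2)x_{\ell+1}+C\ell^{4k}\big(|\beta^*_{T^c}|_2^2+\gamma B^2R_n(T)+B^2/n\big).$$
Now $(1-\rho^2)^J\le1/n$ and $\sum_{\ell\ge1}(1-\rho^2)^{\ell-1}\ell^{4k}<\infty$. Iterating gives the stated bound on $x_1$.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{proof:lower}

\subsection{The prior}

Given disjoint sets $T_1,\dots,T_m$ of $N$ indices each and $\nu>0$, let
\begin{equation}\label{prior}
\beta=\nu\sum_{i=1}^m\varepsilon_i\be_{j_i},
\end{equation}
where the pairs $(\varepsilon_i,j_i)$ are independent and uniform on $\{-1,1\}\times T_i$. We need a form of Fano's inequality that remains useful for small $m$ and $N$; compare \cite{gerchinovitz}.

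\begin{lemma}\label{lem:fano}
Suppose that the data have law $Q_\beta$ given $\beta$, and that for some law $Q$ we have $\KL(Q_\beta\|Q)\le m\log(2N)/100$ for all $\beta$. Then every estimator satisfies $|\tilde\beta-\beta|_2^2\ge m\nu^2/16$ with probability at least $1/10$.
\end{lemma}

\begin{proof}
Let $E=\{|\tilde\beta-\beta|_2^2<m\nu^2/16\}$ and $x=(m/4)\log(2N)$. Call $i$ a hit if $|(\tilde\beta-\beta)_{T_i}|_2^2<\nu^2/2$. On $E$ there are at least $7m/8$ hits.

Suppose first that the data are drawn from $Q$, independently of $\beta$. The $2N$ possible values of $\beta_{T_i}$ are at least $\sqrt2\nu$ apart. So, given the data, the hits are independent and each has probability at most $1/(2N)$. By Markov's inequality applied to $(2N)^{\#\text{hits}}$, the probability of $E$ is at most
$$(2N)^{-7m/8}\Big(2-\frac1{2N}\Big)^m\le(2N)^{-m/4}=e^{-x}.$$
The variational formula for the divergence, applied to $x\1_E$, then gives under the true joint law
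$$x\,\PP(E)\le x/25+\log(2-e^{-x}).$$
The function $\log(2-e^{-x})$ is concave and vanishes at $0$, so its ratio to $x$ decreases. This ratio is below $0.86$ at $x=(\log2)/4$. Hence $\PP(E)\le0.9$.
\end{proof}

We also need the Salem--Zygmund bound for (\ref{prior}). The function $\bpsi^\top\beta/\nu$ is Lipschitz with constant $O(d^{k+1})$. Its supremum norm therefore exceeds its maximal modulus on a grid of $O(d^{(k+1)kp})$ points by at most $1$. By Hoeffding's inequality at each grid point, there is $C_1=C_1(k,p,C_\phi)\ge1$ such that
\begin{equation}\label{good}
\sup_{\Zc^k}|\bpsi^\top\beta|\le C_1\nu\sqrt{m\log d}
\end{equation}
with probability at least $39/40$. We call $\beta$ \emph{good} if (\ref{good}) holds.

\subsection{Proof of (i)}

It suffices to prove the bound with the $a$-th term of the sum alone, for each fixed $a\in[k]$.

\medskip
\noindent\textbf{The supports.}
Let $T^\circ\subset[d_a]^a$ be maximal for inclusion, subject to $\Delta_A(T^\circ)\le s_{|A|}$ for all non-empty $A\subset[a]$. Put $m=|T^\circ|$. Every point outside $T^\circ$ lies, for some $A$, in an $A$-fibre that contains exactly $s_{|A|}$ points of $T^\circ$. There are at most $m/s_{|A|}$ such fibres, each with $d_a^{|A|}$ points. Counting $T^\circ$ itself by $A=\emptyset$, and using $s_a\le d_a^{a-|A|}s_{|A|}$, we get
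$$d_a^a\le m\sum_{A\subset[a]}\frac{d_a^{|A|}}{s_{|A|}}\le\frac{2^am\,d_a^a}{s_a}.$$
So $m\ge2^{-a}s_a$. Let $N=\lfloor d/d_a\rfloor$ and, for $i\in T^\circ$,
$$T_i:=\{(i_1+ld_a,i_2,\dots,i_a,1,\dots,1):\ 0\le l<N\}\subset[d]^k .$$
Draw $\beta$ from (\ref{prior}). The map $j_i\mapsto i$ is a bijection from its support to $T^\circ$, and it sends points of one $A$-fibre into one $(A\cap[a])$-fibre. So the support satisfies all the constraints $\Delta_A\le s_{|A|}$. Choose $\nu$ such that
$$m\nu^2=c_1\min\big\{1/\log d,\ m\log(2N)/n^a\big\},$$
where $c_1=c_1(k,p,C_\phi)$ is small. Then $\nu\le1/4$, and $|\bpsi^\top\beta|\le1/4$ for good $\beta$.

\medskip
\noindent\textbf{The kernel.}
Let $\Xc=\Nb\times\{-1,1\}^{[k]\times\Nb^k}$. A point $x\in\Xc$ consists of a label $v$ and of signs $x[l,\bv]$. Define
$$g_0(x_1,\dots,x_k):=\prod_{l=1}^kx_l[l,(v_1,\dots,v_k)],$$
where $v_l$ is the label of $x_l$.

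\medskip
\noindent\textbf{The laws.}
Given $\Z$, round each coordinate of $\bphi(\Z)=(\phi_1(\Z),\dots,\phi_d(\Z))$ at random, without bias, to a neighbouring point of a fine lattice. The label $V$ is the pair formed by the rounded vector and an independent uniform element of $[40n^2]$. It takes its values in a finite set $\Vc$, which we identify with a subset of $\Nb$. Let $\tilde\bphi(v)$ be the rounded vector in the label $v$, and put
$$\vartheta_\beta(\bv):=\sum_j\beta_j\prod_{l=1}^a\tilde\phi_{j_l}(v_l),\qquad\bv\in\Vc^a .$$
We take the lattice so fine that $|\vartheta_\beta(\bv)-\bpsi(\z_{1:k})^\top\beta|\le\nu$ for every value of $\beta$, whenever each $v_l$ is a possible label at $\z_l$. In particular $|\vartheta_\beta|\le1/2$ for good $\beta$.

We now use additive secret sharing~\cite{karnin}. Fix a good $\beta$ and signs $K=(K_{l,\bv})$, for $2\le l\le a$ and $\bv\in\Vc^a$. For each observation, draw afresh independent signs $Y_\bv$ with means $\vartheta_\beta(\bv)$. For $\bv\in\Vc^a$ and any $\bv'\in\Nb^{k-a}$, set
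$$\X[1,(\bv,\bv')]=Y_\bv\prod_{l=2}^aK_{l,\bv}\quad\text{if }v_1=V,\qquad\X[l,(\bv,\bv')]=K_{l,\bv}\quad\text{if }2\le l\le a\text{ and }v_l=V .$$
All other signs of $\X$ equal $1$. Call $P_{\beta,K}$ the resulting law of $(\X,\Z)$.

In $g_0(\X_{1:k})$ the signs $K$ cancel. What remains is the variable $Y_\bv$ of the first observation, at $\bv=(V_1,\dots,V_a)$. The roundings are independent and unbiased, and $\phi_1=1$. Hence $\theta=\bpsi^\top\beta$, and $P_{\beta,K}$ is one of the laws in the definition of $\Rc(g_0)$.

\medskip
\noindent\textbf{The divergence.}
Draw $K$ uniformly, once for the whole sample. The law of $(\Z_i,V_i)_{i\le n}$ does not depend on $(\beta,K)$. Condition on these variables, and suppose that the labels are distinct.

For each $\bv\in\Vc^a$, the sample reveals some of the $a$ signs
$$Y_\bv\prod_{l=2}^aK_{l,\bv},\quad K_{2,\bv},\quad\dots,\quad K_{a,\bv}.$$
The $l$-th one is revealed exactly when $v_l\in\{V_1,\dots,V_n\}$. These families are independent for different $\bv$, and the sample contains nothing else. If one of the $a$ signs is missing, the others are independent and uniform, whatever $\beta$. If all are present, their divergence from the case $\beta=0$ is that of $Y_\bv$ from a uniform sign, which is at most $\vartheta_\beta(\bv)^2$. So the conditional divergence is at most
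\begin{equation}\label{kl}
\sum_{i\in[n]^a}\vartheta_\beta(V_{i_1},\dots,V_{i_a})^2 .
\end{equation}
By orthonormality, a term with distinct indices has expectation at most $2m\nu^2+2\nu^2$. There are at most $a^2n^{a-1}$ other terms, and each is $O(m\nu^2\log d)$ by (\ref{good}). Since $\log d\le n$, the expectation of (\ref{kl}) is $O(n^am\nu^2)$. This is at most $m\log(2N)/100$ if $c_1$ is small enough.

\medskip
\noindent\textbf{Conclusion.}
Let $Q_\beta$ be the law of the sample just described, except that the $Y_\bv$ are drawn with mean zero if $\beta$ is not good or if two labels coincide. Lemma~\ref{lem:fano} applies with $Q=Q_0$. Each of the two exceptional events has probability at most $1/40$. So, with probability at least $1/20$, neither occurs and the loss is at least $m\nu^2/16$. Outside the exceptional events, the sample is generated as under $P_{\beta,K}$. Hence $\Rc(g_0)\ge m\nu^2/320$. This is the required bound, since $m\ge2^{-a}s_a$ and $2N\ge\max(2,d/d_a)$.\qed

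\subsection{Proof of (ii)}

Choose laws $M_0,M_1$ on $\Xc$ at which the functional takes different values, and let $M_u=(1-u)M_0+uM_1$. The polynomial $u\mapsto\int g\,dM_u^{\otimes k}$ has a non-zero derivative at some $u_0\in(0,1)$. Therefore, in the expansion
$$\int g\,dM_{u_0+x_1}\cdots dM_{u_0+x_k}=\sum_{A\subset[k]}c_A\prod_{l\in A}x_l,$$
we have $c_{\{l_0\}}\ne0$ for some $l_0$.

Let $m=s_1-1$ and $N=\lfloor(d-1)/m\rfloor$. Draw $\mathbf b\in\Rb^d$ from (\ref{prior}), with sets $T_i\subset\{2,\dots,d\}$ and
$$m\nu^2=c_1\min\{1/\log d,\ m\log(2N)/n\}.$$
Apply (\ref{good}) with $k=1$. If $c_1$ is small, depending also on $u_0$, then $u_0+\bphi^\top\mathbf b$ takes its values in $[0,1]$ for good $\mathbf b$. For such $\mathbf b$, let $\X|\Z=\z$ have law $M_{u_0+\bphi(\z)^\top\mathbf b}$. For the other values of $\mathbf b$, use $M_{u_0}$.

For good $\mathbf b$, the expansion shows that Model (\ref{model}) holds with $\Sc\subset(\{1\}\cup\operatorname{supp}\mathbf b)^k$. Hence $\Delta_A(\Sc)\le s_1^{|A|}\le s_{|A|}$. The coordinate of $\beta^*$ whose index is $j\ge2$ in position $l_0$ and $1$ elsewhere equals $c_{\{l_0\}}b_j$. So any estimator of $\beta^*$ gives an estimator of $\mathbf b$ whose squared error is at most $c_{\{l_0\}}^{-2}$ times as large.

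The law $M_u$ is the image of a Bernoulli law with parameter $u$ under a fixed Markov kernel. Thus the divergence of the sample from the case $\mathbf b=0$ is at most
$$\frac{n\,\EE(\bphi(\Z)^\top\mathbf b)^2}{u_0(1-u_0)}=\frac{nm\nu^2}{u_0(1-u_0)}\le\frac{m\log(2N)}{100}$$
for $c_1$ small enough. Applying Lemma~\ref{lem:fano} and discarding the vectors that are not good, we get $\Rc(g)\ge c_{\{l_0\}}^2m\nu^2/320$. Since $m\ge s_1/2$ and $2N\ge\max(2,d/s_1)$, this proves (ii).\qed

\end{document}
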